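# How Much Can Self-Selection Data Identify? Limits of Combining an Experiment with Many Observational Studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakaguchi (2025) shows that an observational study can tighten experimental bounds on distributional treatment effect (DTE) parameters. We ask how tight the bounds can become with $m$ observational studies of one population, whose selection rules are unknown to the analyst but as favorable as possible. We assume lower and upper bounds on the joint density of the potential outcomes, which every nondegenerate bivariate normal satisfies.

Suppose that selection probabilities given the potential outcomes lie in $[\eta,1-\eta]$ and that $m\ge 20+4\log_2(1/\eta)$. The narrowest attainable identified set for the fraction who benefit then has width of order $\sqrt{\eta/m}+\eta\log(1/\eta)$, up to a factor $\sqrt{\log m}$ in the first term. This order is exact if, instead, selection is unrestricted and each study need only be matched within total variation distance $\eta$. For every $m$, the optimal uniform width has order $1/m+\eta\log(1/\eta)$ over monotone events and $1/m^2+\eta$ for the joint distribution function. Even known, deterministic rules leave bounds on the treatment effect distribution whose average width is at least of order $1/m^2$. By contrast, recording $m$ conditionally independent choices for the same individuals can give exponentially narrow bounds for any $\eta<1/2$.

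## 1. Introduction

A randomized experiment reveals the marginal distributions of the potential outcomes $Y_1$ and $Y_0$. Parameters such as the fraction who benefit, $\mathbb P(Y_1>Y_0)$, also depend on how the two are coupled. Sakaguchi (2025) shows that observational data help. Together with the experiment, they reveal the distribution of each potential outcome among those who would choose treatment and among those who would not. He derives the resulting sharp bounds and gives conditions under which they are strictly tighter.

This suggests collecting more such data. A preference trial can include several self-selection arms with different prices, defaults or information, each of which divides the population differently. With $m$ arms there can be $2^m$ latent types, so one might hope for rapid progress toward point identification.

This paper asks three questions. (i) How narrow can the identified set be with $m$ observational studies, over all possible selection rules? (ii) How does the answer change when the studies must serve a whole class of parameters? (iii) What change of design removes these limits?

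The answers depend on a number $\eta$, which we interpret in two ways. In the *overlap regime*, each option is chosen with probability at least $\eta$ at every value of $(Y_1,Y_0)$. In the *tolerance regime*, selection may be deterministic, but the analyst retains any population that matches each study within total variation distance $\eta$. Under the density conditions of Section 2, the best attainable widths have the following orders.

| Target | No selection rules do better than | Some selection rules attain |
|---|---|---|
| $\mathbb P(Y_1>Y_0)$, tolerance regime | $\sqrt{\eta/m}+\eta\log(1/\eta)$ | the same |
| $\mathbb P(Y_1>Y_0)$, overlap regime | $\sqrt{\eta/(m\log 2m)}+\eta\log(1/\eta)$ | $\sqrt{\eta/m}+\eta\log(1/\eta)$ |
| All monotone events, either regime | $1/m+\eta\log(1/\eta)$ | the same |
| Joint distribution function, either regime | $1/m^2+\eta$ | the same |

The constructions in the first two rows require $m\ge20+4\log_2(1/\eta)$. Every other entry holds for all $m\ge1$.

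The first two rows are our main result. In that range of $m$, returns to additional studies follow a square-root law until they reach a floor. The floor exceeds by a logarithmic factor what follows from the simple observation that a share $2\eta$ of choices may be pure noise.

The mechanism is as follows. A study supplies lower bounds on expectations of the form $\mathbb E|f(Y_1)-g(Y_0)|$. These functions have a kink, whereas $\mathbf 1\{y_1>y_0\}$ has a jump. Building the jump at resolution $1/n$ from $m$ kinks requires total weight of about $n/m$, and never less than about $\log n$. Each unit of weight costs about $\eta$. Balancing this cost against the resolution error $1/n$ gives the rate.

### Related Literature

The paper draws on two strands of work. The first bounds DTE parameters from marginal distributions (Makarov, 1982; Fan and Park, 2010) and tightens the bounds with covariates (Fan, Guerre and Zhu, 2017). The second combines data sources. Tian and Pearl (2000) combine experimental and observational data for binary outcomes. Long, Little and Lin (2008) and Knox et al. (2019) analyze preference trials. Wu and Mao (2025) identify the joint distribution from several experiments under a transportability restriction. For binary outcomes, Qi and Xiong (2026) study environments that share a law of potential outcomes, and Deja (2026) characterizes the narrowest bounds obtainable from a fixed number of covariate strata.

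The closest work is Sakaguchi (2025), whose framework is the case $m=1$ of ours. His results describe the identified set for a given selection mechanism. We optimize over all mechanisms and allow any number of studies. We know of no earlier rates for this problem.

Several techniques are borrowed. Low-rank approximation of one-dimensional distance matrices comes from Alon and Pudlák (2003), whose bound for equilateral sets in $\ell_1$ has a logarithmic loss like ours. The logarithm in the floor reflects the growth of triangular truncation (Kwapień and Pełczyński, 1970). Counting sign patterns to bound approximation error goes back to Warren (1968). Repeated folding by the tent map is familiar from neural network constructions (Telgarsky, 2016).

### Structure of the Paper

Sections 2 and 3 give the model and its identified sets. Section 4 treats the fraction who benefit, and Section 5 treats classes of parameters. Section 6 considers linked choices, and Section 7 concludes. Proofs are in the Appendix.

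## 2. Setup

### 2.1 An Experiment and Many Observational Studies

Let $P$ be the law of $(Y_1,Y_0)$. Let $S_j\in\{0,1\}$ be the treatment an individual would choose in study $j=1,\dots,m$. We observe the source $G\in\{\mathrm{exp},1,\dots,m\}$, the treatment $D$, and the outcome $Y=Y_D$. Covariates are suppressed, so the results describe one covariate cell.

**Assumption 2.1 (Data Sources).** $G$ is independent of $(Y_1,Y_0,S_1,\dots,S_m)$ and takes each value with positive probability. Given $G=\mathrm{exp}$, $D$ is nondegenerate and independent of $(Y_1,Y_0)$. Given $G=j$, $D=S_j$.

The *selection rule* of study $j$ is
$$p_j(y_1,y_0)=\mathbb P(S_j=1\mid Y_1=y_1,\,Y_0=y_0).$$
It may be any Borel function with values in $[0,1]$.

The analyst maintains only Assumption 2.1. In particular, the optional positive dependence and Roy restrictions of Sakaguchi (2025, Section 6) are not imposed. The next two conditions describe the true population. We use the first for lower bounds and the second for constructions.

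**Assumption 2.2 (Lower Density Bound).** For some bounded interval $I$ and some $\kappa>0$, $P$ is at least $\kappa$ times the uniform distribution on $I\times I$.

**Assumption 2.3 (Upper Density Bound).** For some atomless probability measure $\mu$ on $\mathbb R$ and some $\Lambda<\infty$, $P\le\Lambda\,\mu\otimes\mu$.

Assumption 2.2 holds if $P$ has a density that is continuous and positive at one point of the diagonal. Finite mixtures of nondegenerate bivariate normals satisfy both assumptions, with $\mu$ the Cauchy distribution.

### 2.2 Distributional Treatment Effect Parameters

Write $\langle\nu,\psi\rangle=\int\psi\,d\nu$. The parameters have the form $\langle P,\psi\rangle$, and we consider three classes of functions $\psi$.

- $\Psi_{\rm ben}$ contains only $\mathbf 1\{y_1>y_0\}$.
- $\Psi_{\rm mon}$ contains all indicators that are monotone in each argument. These are the $\varphi$-indicator functions in Sakaguchi (2025).
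- $\Psi_{\rm cdf}$ contains all functions $\mathbf 1\{y_1\le t_1,\,y_0\le t_0\}$. These are the elementary supermodular functions.

## 3. Characterization of Identified Sets

The following statement is a direct extension of Lemma 3.2 and Theorem 3.3 of Sakaguchi (2025).

**Proposition 3.1 (Compatible Distributions).** *Under Assumption 2.1, a law $Q$ of $(Y_1,Y_0)$ is consistent with the data if and only if the following hold.*

*(a) $Q$ has the same two marginals as $P$.*

*(b) For each $j$, there is a signed measure $\xi_j$ with $|\xi_j|\le Q$ such that both marginals of $\xi_j-(2p_j-1)P$ vanish.*

Fix $\eta\in[0,1/2]$. The two regimes are defined as follows.

- **Overlap regime.** Rules are *admissible* if $\eta\le p_j\le1-\eta$. A law $Q$ is *compatible* if it satisfies (a) and (b).
- **Tolerance regime.** All rules are admissible. A law $Q$ is compatible if it satisfies (a) and a relaxed (b), in which each marginal of $\xi_j-(2p_j-1)P$ has total absolute mass at most $2\eta$. Equivalently, each law of $(Y_d,S_j)$ is matched within total variation distance $\eta$.

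The regimes coincide at $\eta=0$. In either one, let $\Theta(\psi)$ be the set of values $\langle Q,\psi\rangle$ over compatible $Q$. This is an interval, whose length we denote by $|\Theta(\psi)|$. The best attainable width for a class $\Psi$ is
$$W(\Psi;m,\eta)=\inf_{\text{admissible }p_1,\dots,p_m}\ \sup_{\psi\in\Psi}|\Theta(\psi)|.$$
The rules may be tailored to both $P$ and $\Psi$.

**Remark 3.1 (Knowledge of Overlap).** Overlap is a feature of the population, not a restriction imposed by the analyst. Suppose the analyst imposes overlap at a level $\eta'<\eta$. Dividing $2p_j-1$ by $1-2\eta'$ gives the same problem with $(\eta-\eta')/(1-2\eta')$ in place of $\eta$.

## 4. Limits for the Fraction Who Benefit

Let $\theta_o=\mathbb P(Y_1>Y_0)$, and let $\theta^L$ and $\theta^U$ be the endpoints of its identified set. Put $\ell=\log_2(2m)$ in the overlap regime and $\ell=1$ in the tolerance regime.

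### 4.1 A Lower Bound for All Selection Rules

**Theorem 4.1 (Limit of Data Combination).** *Suppose Assumptions 2.1 and 2.2 hold, $m\ge1$ and $0<\eta\le1/2$. In either regime and for all admissible rules,*
$$\min\{\theta_o-\theta^L,\ \theta^U-\theta_o\}\ \ge\ \kappa\max\left\{\frac1{100}\sqrt{\frac{\eta}{m\ell}},\ \frac{\eta}{5}\log\frac1\eta\right\}.$$

The bound applies to each endpoint separately. It therefore also limits one-sided conclusions, such as a guaranteed share of individuals who benefit. The constants are not optimized.

In the numerical example of Sakaguchi (2025, Section 5), the identified set collapses as two normal components separate. This is consistent with the theorem, because the population there changes so that $\kappa\to0$.

### 4.2 Selection Rules That Attain the Rate

**Theorem 4.2 (Attainability).** *Suppose Assumptions 2.1 and 2.3 hold, $0<\eta\le1/2$ and $m\ge20+4\log_2(1/\eta)$. In either regime there are admissible rules for which*
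$$\theta^U-\theta^L\le C\left(\sqrt{\frac\eta m}+\eta\log\frac1\eta\right),$$
*where $C$ depends only on $\Lambda$.*

These rules are artificial. Their purpose is to show how little room there is to raise the lower bound.

Write $\asymp$ for equality up to factors depending only on $\kappa$ and $\Lambda$. Under the conditions of both theorems, in the tolerance regime,
$$W(\Psi_{\rm ben};m,\eta)\asymp\sqrt{\eta/m}+\eta\log(1/\eta).$$
In the overlap regime the two bounds differ by at most a factor of order $\sqrt{\log m}$. If also $m\ge1/(\eta\log^2(1/\eta))$, both regimes have exact order $\eta\log(1/\eta)$. Beyond that point, further studies can improve only the constant.

## 5. Limits for Classes of Parameters

When one set of studies must serve many parameters, polynomial limits remain even at $\eta=0$. We interpret $\eta\log(1/\eta)$ as zero there.

**Theorem 5.1 (Optimal Uniform Widths).** *Suppose Assumptions 2.1–2.3 hold. In either regime, for all $m\ge1$ and $\eta\in[0,1/2]$,*
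$$W(\Psi_{\rm mon};m,\eta)\asymp\frac1m+\eta\log\frac1\eta,\qquad W(\Psi_{\rm cdf};m,\eta)\asymp\frac1{m^2}+\eta.$$

A polynomial limit also applies to the much smaller family that defines the treatment effect distribution. Let $\Theta_\delta$ be the identified set for $\mathbb P(Y_1-Y_0\le\delta)$.

**Theorem 5.2 (Distribution of Treatment Effects).** *Suppose Assumptions 2.1 and 2.2 hold and $\eta=0$. For any $m$ selection rules,*
$$\frac1{2|I|}\int_{-|I|}^{|I|}|\Theta_\delta|\,d\delta\ \ge\ \frac{c\,\kappa}{(m+1)^2},$$
*where $c>0$ is an absolute constant. This remains true if the analyst knows the rules.*

## 6. Linked Choices

So far each individual appears in only one study. Suppose instead that the whole vector $\mathbf S=(S_1,\dots,S_m)$ is recorded before treatment is randomized. The laws of $(Y_1,\mathbf S)$ and $(Y_0,\mathbf S)$ are then identified. Let $\Theta^{\rm link}(\psi)$ be the set of parameter values over populations that reproduce these two laws exactly.

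**Proposition 6.1 (Identification Power of Linking).** *Suppose Assumption 2.3 holds and $\eta<1/2$. Put $\rho=\frac12+\sqrt{\eta(1-\eta)}<1$. There are rules with values in $[\eta,1-\eta]$ such that, if the $m$ choices are independent given $(Y_1,Y_0)$,*
$$\sup_{\psi\in\Psi_{\rm mon}}|\Theta^{\rm link}(\psi)|\le(\Lambda+4)\rho^{m/2}.$$

Under both density assumptions, the same behavior thus yields exponentially narrow bounds when choices are linked. When they are not linked and $\eta>0$, it yields a width bounded away from zero.

## 7. Conclusion

Under our density conditions, separate self-selection samples face limits that no choice of selection rules overcomes. For the fraction who benefit, these take the form of a square-root law and a floor of order $\eta\log(1/\eta)$. Eliciting several choices from the same individuals can remove the floor caused by overlap.

Three questions are left open. The first is whether the factor $\sqrt{\log m}$ in the overlap regime is necessary. The second is the exact order for the fraction who benefit when $m<20+4\log_2(1/\eta)$. The third is the optimal average width for the treatment effect distribution at $\eta=0$, which our results place between orders $m^{-2}$ and $m^{-1}$.

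## Appendix: Proofs and Preliminary Lemmas

A function or matrix is *additive* if it has the form $\alpha(y_1)+\beta(y_0)$. For compatible $Q$, bounded additive functions integrate to zero against $Q-P$. Under Assumption 2.2 we rescale both outcomes so that $I=[0,1]$, and write $U$ for the uniform law on $[0,1]^2$.

A *table* is a product of two $n$-point sets. Several proofs write $U=\int U_\omega\,d\omega$, where each $U_\omega$ is uniform on a table, and then solve a linear program on each table. We always take the optimal solution of least Euclidean norm. It is a semialgebraic function of the program's coefficients, and hence measurable in $\omega$. The *grid decomposition* uses the tables
$$\Big\{\frac{a+\omega_1}{n}\Big\}_{a=0}^{n-1}\times\Big\{\frac{b+\omega_0}{n}\Big\}_{b=0}^{n-1},\qquad\omega\text{ uniform on }[0,1)^2.$$

### A.1 Proof of Proposition 3.1

The experiment identifies the law of each $Y_d$. Study $j$ identifies $\mathbb P(Y_d\in\cdot\,,S_j=d)$, and subtraction gives $\mathbb P(Y_d\in\cdot\,,S_j=1-d)$. The data therefore determine both marginals of $P$ and of $(2p_j-1)P$. A population with law $Q$ and rules $p_j'$ that reproduces the data thus satisfies (a) and (b), with $\xi_j=(2p_j'-1)Q$.

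Conversely, given (a) and (b), draw $(Y_1,Y_0)\sim Q$. Draw the $S_j$ conditionally independently with probabilities $(1+d\xi_j/dQ)/2$. Draw $G$ and the experimental assignment independently of these variables, with their observed probabilities. This population satisfies Assumption 2.1 and reproduces the data. ∎

### A.2 Proof of Theorem 4.1

For an $n\times n$ matrix $M$, let $\operatorname{avg}M$ be its average entry and $\|M\|_*$ the sum of its singular values. For $1\le k<2n$, put $e_k=\min(k,2n-k)$. Given $\Gamma\subseteq\{1,\dots,n\}$, let $e_k'$ be the largest element of $\Gamma\cup\{0\}$ not exceeding $e_k$.

**Lemma A.1.** *Let $M_{ab}=|f(a)-g(b)|$. Sort the $2n$ values of $f$ and $g$ as $z_1\le\dots\le z_{2n}$, and put $\lambda_k=z_{k+1}-z_k$. Then*
$$2\operatorname{avg}M\ge\frac1n\sum_k\lambda_ke_k.$$
*Moreover, $M$ is the sum of an additive matrix, a matrix of rank at most $4|\Gamma|$, and a matrix $E$ with $\|E\|_*\le\sum_k\lambda_k(e_k-e_k')$.*

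*Proof.* Break ties arbitrarily. For $k\le n$, let $u_k,v_k\in\{0,1\}^n$ indicate the rows and columns whose values are among the first $k$. For $k>n$, let them indicate those among the last $2n-k$. Together $u_k$ and $v_k$ contain $e_k$ ones, and
$$M_{ab}=\sum_k\lambda_k|u_k(a)-v_k(b)|=\sum_k\lambda_k\big(u_k(a)+v_k(b)-2u_k(a)v_k(b)\big).$$
The expression in parentheses sums over $(a,b)$ to at least $ne_k-e_k^2/2\ge ne_k/2$. This proves the first claim.

The pairs $(u_k,v_k)$ form two nested chains. Let $(u_k',v_k')$ be the pair in the same chain with $e_k'$ ones, or the zero pair if $e_k'=0$. Then
$$u_kv_k^\top=u_k'v_k^\top+(u_k-u_k')v_k'^\top+(u_k-u_k')(v_k-v_k')^\top.$$
Each chain has at most $|\Gamma|$ distinct nonzero primed pairs. The first two terms therefore contribute total rank at most $4|\Gamma|$. The two factors of the last term are $0$–$1$ vectors with $e_k-e_k'$ ones in all, so its nuclear norm is at most $(e_k-e_k')/2$. Multiply by $-2\lambda_k$ and sum. ∎

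We now prove the theorem. Let $d=\kappa^{-1}\min\{\theta_o-\theta^L,\theta^U-\theta_o\}$.

**Step 1: $d\ge\eta$.** Let $V$ be any law on $[0,1]^2$ with uniform marginals, and put
$$Q=P+2\eta\kappa(V-U).\tag{1}$$
Since $\kappa U\le P$, we have $Q\ge(1-2\eta)P$. Hence $Q$ is compatible: take $\xi_j=(2p_j-1)P$ in the overlap regime and $\xi_j=(1-2\eta)(2p_j-1)P$ in the tolerance regime.

Now $U(Y_1>Y_0)=1/2$. The diagonal coupling gives $V(Y_1>Y_0)=0$, and small cyclic shifts of it give values arbitrarily near $1$. Thus $d\ge\eta$.

**Step 2: reduction to a table.** Use the grid decomposition. If each $\gamma_\omega$ is compatible with $U_\omega$ under the given rules, then
$$Q=P+\kappa\int(\gamma_\omega-U_\omega)\,d\omega$$
is compatible with $P$. Indeed, one may take $\xi_j=(2p_j-1)(P-\kappa U)+\kappa\int\xi_{j,\omega}\,d\omega$, where $\xi_{j,\omega}$ is the signed measure associated with $\gamma_\omega$.

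Fix a table. Let $T$ be the matrix of $\mathbf 1\{y_1>y_0\}$ on it, or of $\mathbf 1\{y_1\le y_0\}$ when treating the upper endpoint. Define
$$\Delta=\operatorname{avg}T-\min_{\gamma\text{ compatible with }U_\omega}\langle\gamma,T\rangle.$$
For any fixed $n$, a lower bound on $\Delta$ that holds for all tables and both choices of $T$ is a lower bound on $d$.

**Step 3: duality.** The minimum is a feasible, bounded linear program in $(\gamma,\xi_1,\dots,\xi_m)$. Attach multipliers to the marginal constraints and minimize over the cone $\{|\xi_j|\le\gamma\text{ for all }j\}$. Strong duality gives an additive matrix $A$ and vectors $f_j,g_j$ such that
$$R:=T-A-\sum_jM_j\ge0,\qquad (M_j)_{ab}=|f_j(a)-g_j(b)|,$$
and the minimum equals
$$\operatorname{avg}A+\sum_j\operatorname{avg}\big[(2p_j-1)(f_j-g_j)\big]-\Pi.$$
Here $\Pi=0$ in the overlap regime and $\Pi=2\eta\sum_j(\|f_j\|_\infty+\|g_j\|_\infty)$ in the tolerance regime.

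Let $\lambda_{jk}$ be the spacings of $(f_j,g_j)$ from Lemma A.1. Define
$$c_j=\frac1n\sum_k\lambda_{jk}e_k\quad\text{(overlap)},\qquad c_j=\sum_k\lambda_{jk}\quad\text{(tolerance)}.$$
In the overlap regime, $|2p_j-1|\le1-2\eta$ and $c_j\le2\operatorname{avg}M_j$. In the tolerance regime, $|2p_j-1|\le1$ and $c_j\le2(\|f_j\|_\infty+\|g_j\|_\infty)$. In both cases,
$$\Delta\ge\operatorname{avg}R+\eta\sum_jc_j.\tag{2}$$

**Step 4: singular values.** The matrix $T$ has an $(n-1)\times(n-1)$ triangular submatrix with ones on and to one side of its diagonal. The singular values of that submatrix are known to be
$$\Big(2\sin\frac{(2k-1)\pi}{4n-2}\Big)^{-1},\qquad k=1,\dots,n-1.$$
Consequently $\sigma_k(T)\ge(2n-1)/((2k-1)\pi)\ge n/(\pi k)$ for $k<n$.

The nuclear-norm distance from $T$ to the matrices of rank at most $r$ is $\sum_{k>r}\sigma_k(T)$ (Mirsky, 1960). It is therefore at least $(n/\pi)\log(n/(r+1))$.

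Apply Lemma A.1 to each $M_j$. The additive parts, together with $A$, sum to a matrix of rank at most $2$. Also $\|R\|_*\le\sum_{a,b}|R_{ab}|=n^2\operatorname{avg}R$. Thus, for every $\Gamma$,
$$\frac1\pi\log\frac{n}{3+4m|\Gamma|}\le n\operatorname{avg}R+\frac1n\sum_{j,k}\lambda_{jk}(e_k-e_k').\tag{3}$$

**Step 5: the floor.** For $\eta\le1/4$, take $\Gamma=\varnothing$ and $n=\lfloor1/\eta\rfloor\ge3/(4\eta)$. The right side of (3) is at most $n\operatorname{avg}R+\sum_jc_j$, which by (2) is at most $\Delta/\eta$. Hence
$$d\ge\frac\eta\pi\log\frac1{4\eta}.$$
This also holds trivially for $\eta>1/4$. With Step 1, it gives $\eta\log(1/\eta)\le(\pi+\log4)d\le5d$.

**Step 6: the square-root term.** Put $B=\lceil90m\ell\rceil\le91m\ell$. It suffices to show that $d\ge\sqrt{\eta/B}/10$. Step 1 gives this if $\eta B>1$. Otherwise, put
$$L=\lceil(\eta B)^{-1/2}\rceil\le2(\eta B)^{-1/2},\qquad n=BL.$$

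In the tolerance regime, take $\Gamma=\{B,2B,\dots,LB\}$. Then $|\Gamma|=L$ and $e_k-e_k'\le n/L$.

In the overlap regime, let $\Gamma$ contain $1,\dots,L-1$ and, for each $i\ge0$, the multiples of $2^i$ in $[2^iL,2^{i+1}L)$ that are at most $n$. Then $e_k-e_k'\le e_k/L$. Since $\log_2B\le6+2\ell$, we also have $|\Gamma|\le L(2+\log_2B)\le10\ell L$.

In both regimes, $3+4m|\Gamma|\le43m\ell L\le n/2$, and the last term of (3) is at most $\sum_jc_j/L$. Moreover, $1/L\le\eta n$ by the choice of $L$. Combining (2) and (3) yields
$$\frac15\le\frac{\log2}{\pi}\le n\operatorname{avg}R+\eta n\sum_jc_j\le n\Delta.$$
Therefore $\Delta\ge1/(5BL)\ge\sqrt{\eta/B}/10$. ∎

### A.3 Proof of Theorem 4.2

Let $\zeta:\mathbb R^2\to\{-1,1\}$. Say that a study *follows* $\zeta$ if $2p-1=(1-2\eta)\zeta$ in the overlap regime, or $2p-1=\zeta$ in the tolerance regime. Such a rule is admissible. Throughout this subsection, $h=Q-P$ for an arbitrary compatible $Q$.

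**Lemma A.2.** *Suppose a study follows $\zeta$, and bounded functions $f(y_1)$ and $g(y_0)$ satisfy $\zeta\cdot(f-g)=|f-g|$. Then*
$$\langle h,|f-g|\rangle\ge-2\eta(\|f\|_\infty+\|g\|_\infty).\tag{4}$$
*If $\zeta=w(y_1)$, then $|\langle h,wg\rangle|\le4\eta\|g\|_\infty$ for every bounded $g(y_0)$.*

*Proof.* We have $\langle Q,|f-g|\rangle\ge\langle\xi,f-g\rangle$, and the right side depends only on the marginals of $\xi$. In the overlap regime it equals $(1-2\eta)\langle P,|f-g|\rangle$. In the tolerance regime it is at least $\langle P,|f-g|\rangle-2\eta(\|f\|_\infty+\|g\|_\infty)$. Both give (4).

For the second claim, scale so that $|g|\le1$. Then $w(w\mp g)=|w\mp g|=1\mp wg$, so (4) applies with $f=w$ and either sign of $g$. ∎

By *$r$ bins* we mean a partition of $\mathbb R$ into consecutive intervals of $\mu$-measure $1/r$, numbered $0,\dots,r-1$. When $r$ is a power of two, the *Walsh functions* are the $r$ functions $w(i)=(-1)^{\text{sum of a fixed subset of the binary digits of }i}$. They are orthogonal and satisfy $r^{-1}\sum_ww(i)w(i')=\mathbf 1\{i=i'\}$.

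**Lemma A.3.** *Let $i$ be the bin of $y_1$, and suppose $r-1$ studies follow the nonconstant Walsh functions of $i$. Then, for every measurable $\tau(y_0)$,*
$$|\langle h,\mathbf 1\{i<\tau(y_0)\}\rangle|\le2\eta\log_2r.$$

*Proof.* Expand $\mathbf 1\{i<\tau\}=\sum_ww(i)g_w(\tau)$, where $g_w(\tau)=r^{-1}\sum_{i'<\tau}w(i')$. The constant Walsh function contributes zero.

There are $2^{k-1}$ Walsh functions whose least significant digit used is the $k$th from the top. Each sums to zero on aligned blocks of length $r/2^{k-1}$ and is constant on each half of such a block. Hence $\|g_w\|_\infty\le2^{-k}$. By Lemma A.2, these functions contribute at most $2\eta$ in total. Sum over $k=1,\dots,\log_2r$. ∎

We now prove the theorem. Let $r$ and $q=2^l$ be powers of two, and use $rq$ bins. Write the bins of $y_1$ and $y_0$ as
$$a=qi+s,\qquad b=qi'+t,\qquad 0\le s,t<q.$$
Then
$$\mathbf 1\{a>b\}=\mathbf 1\{i>i'\}+\mathbf 1\{i=i'\}\big[\min(s,t+1)-\min(s,t)\big].\tag{5}$$
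Lemma A.3 controls the first term using $r-1$ studies. For each $v\in\{t,t+1\}$, we add two groups of studies.

**First group: $l+1$ studies.** Put $s_0=s$, $v_0=v$ and $q_k=q/2^k$. For $k=0,\dots,l$, define
$$\alpha_k=s_k-q_k/2,\quad\beta_k=v_k-q_k/2,\quad s_{k+1}=|\alpha_k|,\quad v_{k+1}=|\beta_k|.$$
For $k\le l$, both $s_k$ and $v_k$ are integers in $[0,q_k]$. Since $q_l=1$, it follows that $s_{l+1}=v_{l+1}=1/2$.

Let study $k$ follow the sign of $\alpha_k+\beta_k$, with zero counted as positive. The identity
$$|\alpha-\beta|+|\alpha+\beta|=|\alpha|+|\beta|+\big||\alpha|-|\beta|\big|$$
and (4), applied with $f=\alpha_k$ and $g=-\beta_k$, give
$$\langle h,|s_k-v_k|\rangle\le\langle h,|s_{k+1}-v_{k+1}|\rangle+2\eta q_k.$$
Summing over $k$ yields $\langle h,|s-v|\rangle\le4\eta q$. Equivalently,
$$\langle h,\min(s,v)\rangle\ge-2\eta q.\tag{6}$$

**Second group: $2r$ studies.** For each Walsh function $w$ and each $\epsilon\in\{-1,1\}$, let a study follow the sign of $w(i)s-\epsilon w(i')v$. Since
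$$|w(i)s-\epsilon w(i')v|=s+v-\big(1+\epsilon w(i)w(i')\big)\min(s,v),$$
applying (4) and averaging over $w$ gives
$$\langle h,\min(s,v)\rangle+\epsilon\langle h,\mathbf 1\{i=i'\}\min(s,v)\rangle\le4\eta q.$$
Together with (6), this shows that $|\langle h,\mathbf 1\{i=i'\}\min(s,v)\rangle|\le6\eta q$.

**The resulting width.** By (5),
$$|h(a>b)|\le2\eta\log_2r+12\eta q.$$
Repeat the construction with $Y_1$ and $Y_0$ exchanged to obtain the same bound for $h(b>a)$. In all, at most $10r+4l+4$ studies are used.

We have $Q(a>b)\le Q(Y_1>Y_0)\le1-Q(b>a)$ and $P(a=b)\le\Lambda/(rq)$. Therefore
$$\theta^U-\theta^L\le\frac{\Lambda}{rq}+24\eta q+4\eta\log_2r.\tag{7}$$

Choose $r$ as the largest power of two at most $\min(m/20,1/\eta)$, and $q$ as the largest power of two at most $(\eta r)^{-1/2}$. Both are at least one. Then $10r\le m/2$ and $4l+4\le2\log_2(1/\eta)+4\le m/2$, so $m$ studies suffice. Give any unused study the rule $p=1/2$.

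The right side of (7) is at most $(2\Lambda+24)\sqrt{\eta/r}+4\eta\log_2(1/\eta)$. Finally, $\sqrt{\eta/r}\le\sqrt{40\eta/m}+\sqrt2\,\eta$ and $\eta\le\eta\log_2(1/\eta)$. ∎

### A.4 Proofs of Theorems 5.1 and 5.2

**Lemma A.4.** *Suppose Assumption 2.2 holds. Let $n=64(m+1)$ and $N=n^2$. Suppose $U=\int U_\omega\,d\omega$, and each $n\times n$ table has exactly one point in each cell of a partition $K_1,\dots,K_N$ of the square. For any $m$ rules, there is a signed measure $h$ with $|h|\le\kappa U$ such that $P+h$ and $P-h$ reproduce the data exactly under those same rules, and*
$$\sum_k|h(K_k)|\ge\kappa/5.$$

*Proof.* Index the points of each table by their cells. Let $\mathcal V_\omega\subseteq\mathbb R^N$ consist of the arrays $H$ for which $H$ and all the entrywise products $p_jH$ have zero row and column sums. Its orthogonal complement has dimension at most $2n(m+1)=N/32$. For $\sigma\in\{-1,1\}^N$, duality gives
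$$\max_{H\in\mathcal V_\omega,\ \|H\|_\infty\le1}\langle H,\sigma\rangle=\min_{u\in\mathcal V_\omega^\perp}\|\sigma-u\|_1\ge\frac12\Big(N-\max_{u\in\mathcal V_\omega^\perp}\langle\sigma,\operatorname{sgn}u\rangle\Big),\tag{8}$$
where $\operatorname{sgn}0=-1$. The inequality holds because each sign disagreement contributes at least one to $\|\sigma-u\|_1$.

The positivity sets of a vector space of dimension at most $k$ have VC dimension at most $k$ (Dudley, 1978). They therefore number at most $(eN/k)^k$ (Sauer, 1972). So at most $J=(32e)^{N/32}$ sign vectors occur in (8).

For uniformly random $\sigma$, the sub-Gaussian maximal inequality bounds the expected last maximum in (8) by $\sqrt{2N\log J}<0.6N$. The left side of (8) thus has expectation at least $N/5$ for every $\omega$. By Fubini's theorem, there is a single $\sigma$ whose maximizers $H_\omega$ satisfy $\int\langle H_\omega,\sigma\rangle\,d\omega\ge N/5$.

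Put $h=\kappa\int H_\omega U_\omega\,d\omega$. Then $|h|\le\kappa U\le P$, the marginals of $h$ and of every $p_jh$ vanish, and $\sum_k\sigma_kh(K_k)\ge\kappa/5$. ∎

In particular, this $h$ gives $|\Theta(\psi)|\ge2|\langle h,\psi\rangle|$ for every bounded $\psi$, in either regime and even when the rules are known.

**Proof of Theorem 5.1: lower bounds.** Apply Lemma A.4 to the grid decomposition, with the $N$ grid squares as cells.

Some square has $|h(K_k)|\ge\kappa/(5N)$. Its mass is an alternating sum of four values of the distribution function of $h$. Hence $W(\Psi_{\rm cdf};m,\eta)\ge\kappa/(10N)$. In (1), $V([0,\frac12]^2)$ ranges over $[0,\frac12]$, so also $W(\Psi_{\rm cdf};m,\eta)\ge\kappa\eta$.

For $\Psi_{\rm mon}$, index the squares by $(a,b)$. On some diagonal $a-b=k$, the absolute masses of the squares sum to at least $\kappa/(10n)$. Let $E_+$ be the union of all squares with $a-b>k$ and those on this diagonal with positive $h$-mass. Define $E_-$ in the same way using negative mass.

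Both indicators are nondecreasing in $y_1$ and nonincreasing in $y_0$. They extend monotonically to $\mathbb R^2$ by extending the outermost grid intervals. Since $h(E_+)-h(E_-)\ge\kappa/(10n)$, one of them has an identified set of width at least $\kappa/(10n)$. The term $\eta\log(1/\eta)$ follows from Theorem 4.1, because $\Psi_{\rm ben}\subset\Psi_{\rm mon}$.

**Proof of Theorem 5.1: upper bounds.** For $\Psi_{\rm mon}$, use the studies of Lemma A.3, with $r$ the largest power of two at most $\min(m+1,1/\eta)$.

Let $\psi^-(i,y_0)$ and $\psi^+(i,y_0)$ be the minimum and maximum of $\psi(\cdot,y_0)$ over bin $i$. Each has the form $\mathbf 1\{i<\tau(y_0)\}$ or its complement, with $\tau$ monotone. For each $y_0$ they differ on at most one bin, so
$$\psi^-\le\psi\le\psi^+,\qquad\langle P,\psi^+-\psi^-\rangle\le\Lambda/r.\tag{9}$$
Lemma A.3 gives $|\Theta(\psi)|\le\Lambda/r+4\eta\log_2r$, which has the required order.

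For $\Psi_{\rm cdf}$, use $r=\lfloor m/2\rfloor+1$ bins. For each interior cut point $c$ and each $d\in\{0,1\}$, let one study follow $2\cdot\mathbf 1\{y_d\le c\}-1$. Let $h=Q-P$ with $Q$ compatible. Since $h$ has zero marginals,
$$4h(A\times A')=\big\langle h,(2\mathbf 1_A(y_1)-1)(2\mathbf 1_{A'}(y_0)-1)\big\rangle.$$
Lemma A.2 and its mirror image thus give $|h(A\times A')|\le\eta$ whenever $A$ or $A'$ is a half-line ending at a cut point.

A quadrant is a disjoint union of at most two such rectangles and a subset of one product of bins. That product has $P$-mass at most $\Lambda/r^2$, and hence $Q$-mass at most $\Lambda/r^2+2\eta$. Every quadrant therefore has an identified set of width at most $2\Lambda/r^2+8\eta$. ∎

**Proof of Theorem 5.2.** Keep $n$ and $N$ from Lemma A.4, but use the tables
$$\{x+a/n\}_{a=0}^{n-1}\times\{y+b/N\}_{b=0}^{n-1}.$$
Here $x$ is uniform on $[0,1/n)$, and $y$ is independently uniform on $\bigcup_{k=0}^{n-1}[k/n,\,k/n+1/N)$. The mixture of these tables is $U$.

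The treatment effects on a table are $x-y+(an-b)/N$, and $an-b$ runs through $N$ consecutive integers. Fix $t\in[0,1/N)$, and partition the square by the value of $\lfloor N(y_1-y_0-t)\rfloor$ modulo $N$. Each table then has exactly one point in each cell.

Take $h$ from Lemma A.4, and put $F_h(\delta)=h(y_1-y_0\le\delta)$ and $\delta_k=t+k/N$. The function $F_h$ is continuous and vanishes outside $(-1,1)$. Consequently,
$$\frac\kappa5\le\sum_{k\in\mathbb Z}|F_h(\delta_{k+1})-F_h(\delta_k)|\le2\sum_{k}|F_h(\delta_k)|\le\sum_{k:|\delta_k|<1}|\Theta_{\delta_k}|.$$
The endpoints of $\Theta_\delta$ are monotone in $\delta$, so its width is measurable. Integrating over $t$ gives $\int_{-1}^1|\Theta_\delta|\,d\delta\ge\kappa/(5N)$. This is the claim with $c=1/(10\cdot64^2)$. ∎

### A.5 Proof of Proposition 6.1

We use the standard random coding argument (Gallager, 1968). Take $r=\lceil\rho^{-m/2}\rceil$ bins, and let $i$ be the bin of $Y_1$. Assign each bin a word in $\{0,1\}^m$. Let $S_j$ be the $j$th digit of the word of $i$, flipped independently with probability $\eta$.

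Let $\hat\imath(\mathbf S)$ be the maximum likelihood decoder. A word at Hamming distance $k$ from the true word has at least as high a likelihood with probability at most $(2\sqrt{\eta(1-\eta)})^k$. For independent uniform words, this bound averages to $\rho^m$. Some assignment therefore has
$$\mathbb P(\hat\imath\ne i)\le(r-1)\rho^m\le\rho^{m/2}.$$

This error probability is determined by the law of $(Y_1,\mathbf S)$. The expectations $\mathbb E\psi^\pm(\hat\imath,Y_0)$ are determined by the law of $(Y_0,\mathbf S)$. In any population reproducing these laws, $\mathbb E\psi^\pm(i,Y_0)$ is therefore within $2\rho^{m/2}$ of its true value. By (9),
$$|\Theta^{\rm link}(\psi)|\le\Lambda/r+4\rho^{m/2}\le(\Lambda+4)\rho^{m/2}.\qquad∎$$
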